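# Early Users Stay Slow: The Exact Price of Premature Activation in Dynamic Influence Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Influence Propagation (DIP) model, a topic spreads faster once it is popular, and a user's delays are set when she is activated. A user who is reached too early therefore stays slow. We ask whether an extra seed can hurt, and by how much. We answer exactly, for any number of rate increases. Suppose that the rate grows from $1$ to $R$, the delays are Weibull with shape $\alpha\ge1$, and the larger seed set gets $\lambda\in[1,R]$ times as long. The fraction of the spread that it is sure to keep is $(\lambda/R)^\alpha$ if $\lambda$ is at least an explicit value $\lambda^*$, and zero otherwise. With one rate increase, $\lambda^*=1$. With several, its worst value is $R/(2\sqrt R-1)$. The same curve is the approximability threshold of the Threshold Activation Problem under DIP (TAP-DIP). When the target is a constant share of the network, any smaller fraction of the target can be reached with a polylogarithmic ratio in the number of seeds. For any larger fraction, ratio $n^{1-\gamma}$ is NP-hard for every $\gamma>0$.

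## I. Introduction

Seed selection in Online Social Networks (OSNs) usually relies on the fact that more seeds never hurt. This holds in the independent cascade model [2] and in its continuous-time version [3], where the propagation rate is fixed.

Pan, Kuhnle, Li and Thai [1] observed that retweets arrive faster after a topic starts trending. In their DIP model, a user activated at time $t$ reaches a neighbor at time $t+\tau/\rho$. Here $\tau$ is random, and the rate $\rho$ jumps once enough users are active. They state a $2\log n$ ratio for TAP-DIP on $n$ users, and leave multiple or continuous rate changes open.

We take this rule as written, with $\rho$ the rate at time $t$. A message in flight then keeps its speed when the trend starts. The analysis in [1] fixes the trending time and treats the spread as monotone and submodular. That is justified if messages in flight are also accelerated. Under the rule as written both properties fail, because seeding an influencer spends her at the slow rate. This raises the question of how much can be lost by activating users too early, and whether an efficient algorithm can avoid the loss.

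Our contributions are the following.

- We determine the exact worst-case loss from extra seeds, for every set of rates and every extension of the deadline. With one trend and no extension, it is a factor $R^\alpha$. With two trends it is unbounded, and may remain so until the deadline is extended by a factor of about $\sqrt R/2$.
- We give an algorithm, AHEAD, that matches this loss up to a factor $1-\epsilon$ with a polylogarithmic ratio in seeds. Trends are triggered by the realized number of active users, and their thresholds are not relaxed.
- We prove that any smaller loss is NP-hard to achieve, even with $n^{1-\gamma}$ times the optimal number of seeds. In particular, the guarantee of [1] does not extend to the rule as written unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Related Work.** Bicriteria algorithms for static threshold activation are given in [4]. Zhang et al. [5] study reaching a popularity threshold with a given probability. Influence that decays over time remains submodular [6]. On evolving networks, monotonicity or submodularity can fail [7], [8]. Overexposure [9] makes extra seeds harmful through negative payoffs. That being early can be harmful is also known in time-dependent routing [10] and in scheduling [11]. In DIP the graph is fixed, every active user is a gain, and the rate only rises. We know of no earlier bound on the loss in this setting.

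Some of our tools have precedents. Changing lengths along a shortest path is a standard device in first-passage percolation [12]. The harmonic potential in AHEAD follows the residual-coverage idea of Azar and Gamzu [13]. Its goal, a set that no small set often beats, resembles approximately stable committee selection [14].

**Organization.** Section II defines the model and the threshold curve. Section III presents AHEAD, and Section IV bounds the loss. Section V constructs networks on which the bounds are tight. Section VI concludes. The longer proofs are in the appendix.

## II. Model and Problem Definition

### A. A Motivating Example

Take a path $o\to u\to h$ with negligible delays. The hub $h$ has $D$ followers, whose delays have distribution function $F(t)=1-e^{-t^4}$. The rate jumps from $1$ to $4$ when three users are active.

If we seed only $o$, then $h$ is the third active user and sends at rate $4$. About $DF(4T)$ followers are active at time $T$. If we also seed $h$, she sends at rate $1$, and only $DF(T)$ are active in expectation. For small $T$ and large $D$, the extra seed divides the spread by almost $4^4=256$.

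Shape $4$ and rate $4$ both appear in the experiments of [1]. We will see that no network with these two parameters does worse.

### B. The DIP Model

The OSN is a directed graph $G=(V,E)$ with $n=|V|$. Each edge $e$ has an independent *length* $\tau_e$. With probability $p_e$ it is drawn from a density $l_e$ on $(0,\infty)$, and otherwise it is $\infty$.

There are rates $1=r_0<r_1<\dots<r_L=R$, with $L\ge1$, and integer thresholds $1\le m_1\le\dots\le m_L\le n+1$. Let $\rho(j)=r_i$ for the largest $i$ with $m_i\le j$, and $\rho(j)=1$ if there is no such $i$. The model of [1] has $L=1$. Every nondecreasing $\rho:\{1,\dots,n\}\to[1,R]$ can be written in this form.

**Definition 1 (DIP).** The seeds $S$ are activated at time $0$. Let $A(t)$ be the number of users activated at or before time $t$. A user activated at time $t$ sends a message along each outgoing edge $e$, which arrives at time $t+\tau_e/\rho(A(t))$. An inactive user is activated by the first message that reaches her. The *spread* is $\mathbb I_T(S)=\mathbb E[A(T)]$.

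With deterministic delays, the example above has unbounded loss. Some regularity is therefore needed, and we assume the following throughout.

**Definition 2 (Order of the delays).** The delays have *order* $\alpha\ge1$ if $t^{1-\alpha}l_e(t)$ is nonincreasing for every edge $e$.

This is the $\alpha$-unimodality of Olshen and Savage [15]. It covers Weibull and gamma laws of shape at most $\alpha$ and any scale. Every nonincreasing density has order $1$.

### C. The TAP-DIP Problem

**Definition 3 (TAP-DIP).** Given a deadline $T$ and $\eta\in(0,1]$, let $\mathrm{OPT}$ be the least size of a set $S$ with $\mathbb I_T(S)\ge\eta n$. A *$(\lambda,\beta)$-solution* is a set $S$ with $\mathbb I_{\lambda T}(S)\ge\beta\eta n$. Its *ratio* is $|S|/\mathrm{OPT}$.

All our results concern one curve. For $1\le\lambda\le R$, define

$$
\lambda^*=\max_{0\le i\le L}\Big(\frac1{r_i}+\frac{r_i-1}{R}\Big)^{-1},
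\qquad
\beta^*(\lambda)=
\begin{cases}
0, & \lambda<\lambda^*,\\
(\lambda/R)^\alpha, & \lambda\ge\lambda^*.
\end{cases}
\tag{1}
$$

The function $a\mapsto 1/a+(a-1)/R$ is strictly convex, equals $1$ at $a=1$ and $a=R$, and is smallest at $a=\sqrt R$. Hence $\lambda^*=1$ when $L=1$, and $\lambda^*>1$ when $L\ge2$. Moreover,

$$
\lambda^*\le\frac{R}{2\sqrt R-1},
\tag{2}
$$

with equality when $\sqrt R$ is one of the rates.

## III. AHEAD: Solution to TAP-DIP

### A. Overview

Since $\mathbb I_T$ is not monotone, AHEAD works with a monotone upper bound. Let $d_S(v)$ be the distance from $S$ to $v$ under the lengths $\tau$. Put

$$N_S(u)=|\{v:d_S(v)\le u\}|,\qquad g_S(u)=\rho(N_S(u)).$$

Define the *horizon* $U_S$ and the *ideal spread* $\mathbb J_T(S)$ by

$$\int_0^{U_S}\frac{du}{g_S(u)}=T,\qquad \mathbb J_T(S)=\mathbb E[N_S(U_S)].$$

This is the spread we would get if each trend also accelerated the messages in flight.

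**Lemma 1.** *If $S\subseteq S'$, then $\mathbb I_T(S)\le\mathbb J_T(S)\le\mathbb J_T(S')$.*

In this section we find a small set with large ideal spread. Section IV shows how much of that spread is realized.

### B. The AHEAD Algorithm

We assume that lengths can be sampled and that arithmetic on them takes unit time. AHEAD draws $q$ samples of $\tau$. Let $\hat{\mathbb J}(S)$ be the average of $N_S(U_S)$ over them. Each sample gives two kinds of *tasks*:

- for each $i\le L$, a *trend task* of weight $1/q$, which asks for $m_i$ users of $V$;
- for each $v\in V$, a *user task* of weight $1/(qn)$, which asks for the one user of $\{v\}$.

The total weight is $L+1$. Suppose that task $x$ has weight $w_x$ and asks for $m$ users of $W$. Its *deficit* at distance $u$ is

$$\mathrm{def}_x(S,u)=\max\{0,\;m-|\{v\in W:d_S(v)\le u\}|\}.$$

Let $\sigma_x(S)$ be the least finite $u$ with zero deficit, or $\infty$ if there is none.

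AHEAD seeks a set $S$ such that no set $K$ of size $k$ has $\sigma_x(K)<\sigma_x(S)$ on more than a small weight of tasks. It runs a binary search for all tasks at once. In each round, every unfinished task proposes a distance $u_x$, and seeds are added greedily to reduce

$$\Phi(S)=\sum_{x\text{ unfinished}}w_x\,\mathcal H\big(\mathrm{def}_x(S,u_x)\big),\qquad \mathcal H(j)=\sum_{i=1}^j\frac1i .$$

**Algorithm 1: AHEAD**

```
Input: a TAP-DIP instance and ε ∈ (0,1)
δ = εη/3,  q = ⌈2n/δ²⌉,  Q = ⌊log₂ n²⌋ + 1.  Draw q samples.
for k = 1, ..., n:
    S = ∅
    Give each task the list of distinct finite distances in its sample.
    repeat Q times:
        Each task x with a nonempty list (unfinished) takes a median u_x.
        while some s has Φ(S) − Φ(S ∪ {s}) > δ/(kQ):  add s to S
        for each unfinished task x:
            if σ_x(S) ≤ u_x, delete the values ≥ u_x from its list
            else delete the values ≤ u_x from its list
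    if Ĵ(S) ≥ (η − 2δ)n:  return S
return V
```

**Lemma 2.** *Let $K$ satisfy $\mathbb J_T(K)\ge\eta n$. AHEAD runs in time polynomial in $n$, $L$ and $1/(\epsilon\eta)$. With probability at least $1-2^{-n}$, its output satisfies*

$$\mathbb J_T(S)\ge(1-\epsilon)\eta n,\qquad |S|=O\Big(\frac{L\log^3n}{\epsilon\eta}\Big)|K|.$$

## IV. Recovering the Ideal Spread

Slow messages do harm in two ways. They delay the path to a target user, and they delay later trends. The first harm can be paid for in probability, and the second in time.

### A. Paying in Probability

Fix a target and its shortest path. Whenever the rate rises, we shorten the remainder of the leading message on that path, so that it behaves as if it had been accelerated. A rise by a factor $f$ costs at most $f^\alpha$ in probability. These costs telescope, so neither the length of the path nor the number of trends matters.

**Lemma 3.** *For every $S$, every $s>0$ and every $b\in[1,R]$,*

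$$\mathbb I_s(S)\ \ge\ b^{-\alpha}\;\mathbb E\Big[N_S\Big(\int_0^s\min\{g_S(t),b\}\,dt\Big)\Big].$$

### B. Paying in Time

Lemma 3 credits each trend only at the time when a cascade of constant rate $1$ would trigger it. Suppose that the current rate is $a$. If $a$ is near $1$, the next trend is hardly delayed. If $a$ is near $R$, the next trend hardly matters. The worst case lies in between, which explains the square root in (2).

**Lemma 4.** *If $\lambda^*\le\lambda\le R$, then $\mathbb I_{\lambda T}(S)\ge(\lambda/R)^\alpha\,\mathbb J_T(S)$ for every $S$.*

### C. Theoretical Guarantees

**Theorem 1.** *For all $S\subseteq S'$ and $1\le\lambda\le R$, we have $\mathbb I_{\lambda T}(S')\ge\beta^*(\lambda)\,\mathbb I_T(S)$.*

*Proof.* There is nothing to prove if $\lambda<\lambda^*$. Otherwise apply Lemma 4 to $S'$, and then Lemma 1. ∎

**Theorem 2.** *With probability at least $1-2^{-n}$, AHEAD returns a set of ratio $O(L\log^3n/(\epsilon\eta))$ that is a $(\lambda,(1-\epsilon)\beta^*(\lambda))$-solution for all $\lambda\in[1,R]$ at once.*

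*Proof.* By Lemma 1, an optimal set has ideal spread at least $\eta n$. Apply Lemma 2 to it, and Lemma 4 to the output. ∎

## V. Worst-Case Networks

We now show that $\beta^*$ cannot be improved in either theorem. We use the following result [16]. For every constant $C$, given subsets $X_1,\dots,X_M$ of a set $X$ and an integer $k\le M$, it is NP-hard to distinguish whether $k$ of the subsets cover $X$ or every cover needs more than $Ck$.

### A. The Construction

The network is built so that a large cover wakes almost all hubs before the trend, while a non-cover fails to start the trend in time.

Fix a small constant $\xi>0$, and let $C=\lceil2/\xi^2\rceil$ and $\nu=\max\{M,|X|\}$. All asymptotics are as $\nu\to\infty$. Take a prime $\pi\ge2\nu/\xi$ with $\pi=O(\nu)$, and a large constant integer $c$. Put

$$H=\pi^2\nu^c,\qquad D=\nu^2,\qquad B=H/\nu,\qquad m=3H|X|.$$

There are $H$ *hubs*, $\nu^c$ for each label $(j_1,j_2)\in\mathbb Z_\pi^2$. The set $X_i$ *marks* a hub if $(j_1i+j_2\bmod\pi)<\lfloor\xi\pi/k\rfloor$.

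The other users are a source $o$, a spoiler $z$, *set users* $x_1,\dots,x_M$, $3H$ copies of each element of $X$, and $D$ private *followers* of each hub.

Every edge has $p_e=1$. Its length is its *scale* times an independent variable $W_e$ with distribution function $F(t)=1-e^{-t^\alpha}$.

| Type | Edges | Scale |
|---|---|---|
| 1 | $x_i$ to the hubs marked by $X_i$, and $z$ to all hubs | $n^{-15}$ |
| 2 | $x_i$ to all copies of the elements of $X_i$ | $n^{-10}$ |
| 3 | $o$ to all hubs | $n^{-5}$ |
| 4 | each hub to her followers | $1$ |

The first threshold is $m_1=m$. A *completion* chooses the other thresholds, and may attach trees of new users to $o$ by edges of constant scale. We will always have $n=\Theta(HD)$.

### B. Good and Spoiled Seed Sets

A seed set is *good* if it consists of $o$ and at most $k$ set users whose sets cover $X$. It is *spoiled* if it has size at most $B$ and one of the following holds:

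- it contains $z$;
- it contains more than $Ck$ set users;
- the sets of its set users do not cover $X$.

Let $\mathcal G$ be the event that $n^{-3}\le W_e\le n$ for all $e$. A union bound gives $\Pr[\mathcal G]=1-o(1)$.

**Lemma 5.** *Let $\nu$ be large and let $S$ be good or spoiled. There is a set of at least $(1-\xi)H$ hubs, called typical and depending only on $S$, such that the following holds on $\mathcal G$.*

*(a) If $S$ is good, each typical hub is activated by time $n^{-4}$, at a moment when at least $m$ users are active.*

*(b) If $S$ is spoiled, each typical hub sends at rate $1$ or is never activated.*

**Lemma 6.** *Fix $\alpha$, the rates, $1\le\lambda<R$ and $\beta^*(\lambda)<\beta\le1$. There are constants $\xi,T,\eta>0$ and a completion such that, for large $\nu$, every good set has $\mathbb I_T(S)\ge\eta n$ and every spoiled set has $\mathbb I_{\lambda T}(S)<\beta\eta n$.*

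**Theorem 3.** *Fix $\alpha$, the rates, $1\le\lambda<R$ and $\beta^*(\lambda)<\beta\le1$. The following hold even when all $p_e=1$ and all delays are Weibull of shape $\alpha$.*

*(a) Some instance has a set $S$ and a user $z$ with $\mathbb I_{\lambda T}(S\cup\{z\})<\beta\,\mathbb I_T(S)$.*

*(b) There is a constant $\eta>0$ such that, for every $\gamma>0$, it is NP-hard to find a $(\lambda,\beta)$-solution of ratio $n^{1-\gamma}$.*

*Proof.* For (a), take a large set system with a cover of size $k$. If $S$ is good, then $S\cup\{z\}$ is spoiled, and Lemma 6 applies.

For (b), note that $n=\Theta(\nu^{c+4})$ and $B/(k+1)=\Omega(\nu^c)$. So $(k+1)n^{1-\gamma}\le B$ once $c$ is large. If $k$ sets cover $X$, then $\mathrm{OPT}\le k+1$, and a solution of ratio $n^{1-\gamma}$ has size at most $B$. If every cover needs more than $Ck$ sets, then every seed set of size at most $B$ is spoiled, so every solution is larger than $B$. The size of the solution thus distinguishes the two cases. ∎

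We can now settle the case of arbitrarily many rate changes, which was left open in [1].

**Corollary 1.** *Fix $\alpha\ge1$, $R>1$ and $\epsilon\in(0,1)$. Let the input contain any nondecreasing $\rho$ with values in $[1,R]$.*

*(a) For fixed $\lambda$ with $R/(2\sqrt R-1)<\lambda\le R$, a $(\lambda,(1-\epsilon)(\lambda/R)^\alpha)$-solution of ratio $O(\log^3n/\eta)$ can be found in randomized time polynomial in $n$ and $1/\eta$.*

*(b) For fixed $1\le\lambda<R/(2\sqrt R-1)$, $\beta\in(0,1]$ and $\gamma>0$, it is NP-hard to find a $(\lambda,\beta)$-solution of ratio $n^{1-\gamma}$. This holds already for $\eta=1/2$ and the rates $1,\sqrt R,R$.*

## VI. Conclusion and Future Works

When delays are set at activation, the single curve (1) gives both the worst damage from extra seeds and the best guarantee of an efficient algorithm for TAP-DIP. One trend costs at most a constant factor in spread. A second trend can cost an unbounded factor, and extending the deadline by $\lambda^*$ is exactly what makes the loss bounded again.

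These are worst-case results, and the tight networks use very different time scales. We have not measured the effect on real OSNs. It would be useful to find the exact loss when all edges share one delay law and $p_{uv}$ is the reciprocal of the in-degree of $v$. We also leave open the best power of $\log n$ in Theorem 2, and the case of very small $\eta$, where its ratio is weak.

## Appendix: The Proofs

### Proof of Lemma 1

Fix $\tau$ and let $\Gamma(t)=\int_0^t\rho(A(y))\,dy$. Suppose that $u$, activated at time $t_u$, activates $v$ at time $t_v$ through the edge $e$. The rate never falls, so

$$\tau_e=\rho(A(t_u))(t_v-t_u)\le\Gamma(t_v)-\Gamma(t_u).$$

By induction, $d_S(v)\le\Gamma(t_v)$ for every activated $v$. Hence $A(t)\le N_S(\Gamma(t))$, and

$$\int_0^{\Gamma(T)}\frac{du}{g_S(u)}=\int_0^T\frac{\rho(A(t))}{g_S(\Gamma(t))}\,dt\le T .$$

Thus $\Gamma(T)\le U_S$ and $A(T)\le N_S(U_S)$, which gives the first inequality.

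For the second, $N_S\le N_{S'}$ implies $g_S\le g_{S'}$, and so $U_S\le U_{S'}$. ∎

### Proof of Lemma 2

By Hoeffding's inequality and a union bound over all $2^n$ sets, with probability at least $1-2^{n+1}e^{-4n}\ge1-2^{-n}$ we have

$$|\hat{\mathbb J}(S)-\mathbb J_T(S)|\le\delta n\quad\text{for all }S\subseteq V.$$

Assume this holds. Then any returned set has $\mathbb J_T(S)\ge(\eta-3\delta)n=(1-\epsilon)\eta n$.

In each round, $0\le\Phi\le(L+1)\mathcal H(n+1)$, and each new seed lowers $\Phi$ by more than $\delta/(kQ)$. So iteration $k$ ends with

$$|S|\le kQ^2(L+1)\mathcal H(n+1)/\delta .$$

The running time is clearly polynomial. It remains to show that iteration $k=|K|$, if reached, passes the test.

Consider the end of the greedy loop in one round. Say that an unfinished task *errs* if $\mathrm{def}_x(S,u_x)=j>0$ while $\mathrm{def}_x(K,u_x)=0$. For such a task, let $j_s$ be the drop in its deficit when $s$ is added to $S$. Truncated coverage is submodular, so $\sum_{s\in K}j_s\ge j$. Also $\mathcal H(j)-\mathcal H(j-j_s)\ge j_s/j$. Therefore the weight of the tasks that err in this round is at most

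$$\sum_{s\in K}\big(\Phi(S)-\Phi(S\cup\{s\})\big)\le\delta/Q .$$

Each list starts with at most $n^2$ values and loses at least half of them in each round. So all lists are empty at the end.

Call a task *lost* if $\sigma_x(K)<\sigma_x(S)$ for the final $S$. Then $\sigma_x(K)$ was on its list and was deleted in some round. The first deletion rule would give $\sigma_x(S)\le u_x\le\sigma_x(K)$, since $S$ only grows. So the second rule deleted it, and the task erred in that round. The lost tasks thus have weight at most $\delta$.

In a sample with no lost trend task, we have $g_S\ge g_K$, and hence $U_S\ge U_K$. Every user counted by $N_K(U_K)$ is then counted by $N_S(U_S)$, unless her user task is lost. In any other sample, $N_K(U_K)-N_S(U_S)\le n$. Averaging over the samples gives

$$\hat{\mathbb J}(S)\ge\hat{\mathbb J}(K)-\delta n\ge(\eta-2\delta)n .\qquad∎$$

### Proof of Lemma 3

Let $\kappa(j)=\min\{\rho(j),b\}$ and $\Theta(\tau)=\int_0^s\kappa(N_S(t))\,dt$. It suffices to show, for each $v\notin S$, that

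$$\Pr[d_S(v)\le\Theta]\le b^\alpha\Pr[v\text{ is active at time }s].\tag{3}$$

Outside a null set, distinct simple paths of finite positive length have distinct lengths, and no two messages arrive at the same finite time. We ignore this null set. By (4) below, we may continue to do so after applying our maps. Number the users in order of activation, with the seeds first.

**Step 1: the maps.** Fix a simple path $P$ from $S$ to $v$ whose only seed is its first vertex. While $v$ is inactive, the *front* is the active vertex that is furthest along $P$. The *front edge* is the edge of $P$ that leaves it.

For $|S|<j\le n$, put $c_j=\kappa(j-1)/\kappa(j)\le1$. Define a map $\Psi_j$ on length vectors as follows. Run the process until the $j$-th user is activated, at time $t_j$. Leave $\tau$ unchanged if this never happens, if $v$ is active at $t_j$, or if the $j$-th user is the front.

Otherwise, let $e$ be the front edge. Let $y$ be the length that its message has traveled, that is, its rate times the time since it was sent. The head of $e$ is inactive, so $\tau_e>y$. We say that $\Psi_j$ *selects* $e$, and it replaces $\tau_e$ by $y+c_j(\tau_e-y)$. The new length still exceeds $y$, so the process up to time $t_j$ is unchanged.

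**Step 2: the cost of the maps.** We claim that, for every event $\mathcal B$,

$$\Pr[\Psi_j(\tau)\in\mathcal B]\le c_j^{-\alpha}\Pr[\tau\in\mathcal B].\tag{4}$$

Let $\mathcal C_e$ be the event that $e$ is selected. These events are disjoint. The map $\Psi_j$ sends each into itself and is the identity elsewhere. So it suffices to prove (4) for $\mathcal B\subseteq\mathcal C_e$.

Fix all lengths other than $\tau_e$, and run the process with $\tau_e=\infty$. If that run does not select $e$, then no value of $\tau_e$ does. If it selects $e$ with traveled length $y$, then $e$ is selected exactly when $\tau_e>y$, and always with this same $y$.

On $(y,\infty]$, the map fixes the atom at $\infty$. The image of the continuous part has, at the point $y+x$, the density

$$\frac{p_e}{c_j}\,l_e\Big(y+\frac{x}{c_j}\Big)\le\frac{p_e}{c_j}\Big(\frac{y+x/c_j}{y+x}\Big)^{\alpha-1}l_e(y+x)\le c_j^{-\alpha}\,p_e\,l_e(y+x),$$

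by Definition 2. Integrating over the other lengths proves (4).

Now let $\tau^{(|S|)}=\tau$, $\tau^{(j)}=\Psi_j(\tau^{(j-1)})$ and $\tau'=\tau^{(n)}$. The product of the $c_j$ telescopes and is at least $1/b$. Repeated use of (4) gives

$$\Pr[\tau'\in\mathcal B]\le b^\alpha\Pr[\tau\in\mathcal B].\tag{5}$$

**Step 3: the front keeps pace.** Suppose that $P$ has finite length $|P|$ under $\tau$. Run the process with the lengths $\tau'$, and let $A'(t)$ count its active users. This run agrees with the run of $\tau^{(j)}$ up to and including the $(j+1)$-th activation.

Suppose that $v$ is inactive at time $t$, and let $j=A'(t)$. Let $\chi(t)$ be the time left until the message on the front edge arrives, computed with $\tau^{(j)}$. Define

$$Z(t)=\kappa(j)\,\chi(t)+(\text{length under }\tau\text{ of the part of }P\text{ after the front edge}).$$

Then $Z(t)>0$, and $Z(0)\le|P|$ because $\kappa\le\rho$. Between activations, $Z$ falls at rate $\kappa(A'(t))$. At the activation of the $j$-th user there are two cases.

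- *The front stays.* Then $\Psi_j$ multiplies $\chi$ by $\kappa(j-1)/\kappa(j)$, so $Z$ is unchanged.
- *The front advances to the new user.* Her edge on $P$ has not been modified, and she sends at rate $\rho(j)\ge\kappa(j)$. So $Z$ is now at most the length under $\tau$ of the part of $P$ after her. This is at most the previous value of $Z$.

Hence, if $v$ is inactive at time $s$, then $|P|>\int_0^s\kappa(A'(t))\,dt$.

All rates are at least $1$, and $\tau'\le\tau$ in every coordinate. So $A'(t)\ge N_S(t)$, where $N_S$ is computed with $\tau$. It follows that if $|P|\le\Theta(\tau)$, then $v$ is active at time $s$ under $\tau'$.

**Step 4: summing over paths.** Let $\mathcal A_P$ be the event that $P$ is the unique shortest path from $S$ to $v$ and $|P|\le\Theta$. Let $\mathcal B_P$ be the event that $P$ is the unique shortest path and $v$ is active at time $s$.

Passing from $\tau$ to $\tau'$ shortens only edges of $P$. No simple path is shortened by more than $P$ is, so a unique shortest path $P$ remains one. By Step 3, $\tau\in\mathcal A_P$ implies $\tau'\in\mathcal B_P$. Then (5) gives $\Pr[\mathcal A_P]\le b^\alpha\Pr[\mathcal B_P]$. The events $\mathcal B_P$ are disjoint, so summing over $P$ proves (3). ∎

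### Proof of Lemma 4

Let $b=R/\lambda$ and $s=\lambda T$. Every rate $a$ satisfies

$$\frac1a+\frac{\min\{a,b\}-1}{R}\ge\frac1\lambda .\tag{6}$$

For $a\le b$, this follows from (1) and $\lambda\ge\lambda^*$. For $a>b$, the left side is at least $1/R+(b-1)/R=1/\lambda$.

Let $\Theta=\int_0^s\min\{g_S(t),b\}\,dt$, so that $\Theta\ge s$. Using $g_S\le R$ on $[s,\Theta]$, and then (6), we get

$$\int_0^{\Theta}\frac{du}{g_S(u)}\ge\int_0^s\frac{dt}{g_S(t)}+\frac{\Theta-s}{R}
=\int_0^s\Big(\frac1{g_S(t)}+\frac{\min\{g_S(t),b\}-1}{R}\Big)dt\ge T .$$

So $\Theta\ge U_S$ for every $\tau$, and Lemma 3 gives the claim. ∎

### Proof of Lemma 5

For a uniformly random hub, the events of being marked by $X_1,\dots,X_M$ are pairwise independent. Each has probability between $\xi/(2k)$ and $\xi/k$. So any $k$ sets mark at most $\xi H$ hubs.

Now take more than $Ck$ sets. The number of them that mark a random hub has mean at least $1/\xi$, and its variance is at most its mean. By Chebyshev's inequality, they mark at least $(1-\xi)H$ hubs.

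The users $o$, $z$ and $x_i$ have no incoming edges, and $|S|\le B<m$. So messages of types 1–3 are sent at time $0$ with rate $1$, or not at all. On $\mathcal G$, they arrive in the intervals $[0,n^{-14}]$, $[n^{-13},n^{-9}]$ and $[n^{-8},n^{-4}]$, respectively. Every other message takes time $\Omega(n^{-3})$, which exceeds $n^{-4}$.

(a) Let the typical hubs be those not marked by the cover. They are activated by type 3 messages. By then all $m$ element copies are active.

(b) Suppose first that $S$ contains $z$ or more than $Ck$ set users. Let the typical hubs be those that receive a type 1 message. They are active by time $n^{-14}$, when only seeds and hubs are active. These number at most $B+H<m$.

Otherwise some element is uncovered, and we let all hubs be typical. A hub is activated by time $n^{-4}$ or never. At that time, at most $B+H+3H(|X|-1)<m$ users are active. ∎

### Proof of Lemma 6

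**Case 1: $\lambda\ge\lambda^*$.** Set all thresholds to $m$ and add no users. Then $n=(1+o(1))HD$.

As $T\to0$, the ratio $F(\lambda T)/F(RT)$ tends to $(\lambda/R)^\alpha<\beta$. So we can choose $T$, and then $\xi$, such that

$$F(\lambda T)+2\xi<\beta\eta,\qquad\text{where }\eta=(1-2\xi)F(RT).$$

For a good set, Lemma 5(a) shows that on $\mathcal G$ the typical hubs send at rate $R$ by time $n^{-4}$. Hence

$$\mathbb I_T(S)\ge\big((1-\xi)F(RT)-o(1)\big)n\ge\eta n .$$

For a spoiled set, consider a follower of a typical hub who is not a seed. On $\mathcal G$, she is active at time $\lambda T$ only if her edge has length at most $\lambda T$. Hence

$$\mathbb I_{\lambda T}(S)\le\big(F(\lambda T)+\xi+o(1)\big)n<\beta\eta n .$$

**Case 2: $\lambda<\lambda^*$.** Here the followers trigger a second trend, without which most users cannot be reached in time.

Let $a=r_i$ attain the maximum in (1), so that $1<a<R$. Fix $\theta\in(\lambda,\lambda^*)$ and put

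$$T=1,\qquad\eta=\tfrac12,\qquad\Delta=\frac{F(\theta)-F(\lambda)}2,\qquad\xi=\frac\Delta4,\qquad\omega=\Big\lceil\frac8\beta\Big\rceil,\qquad\xi'=\frac{\beta\xi}{8\omega}.$$

Let $m'=\lceil(F(\lambda)+\Delta)HD\rceil$. For large $\nu$ we have $m<m'\le HD$. Set $m_1=\dots=m_i=m$ and $m_{i+1}=\dots=m_L=m'$. The rate thus goes from $1$ to $a$ to $R$.

Attach $H$ *brooms* to $o$. A broom is a path of $\ell-1$ edges from $o$, whose last user has edges to $\omega D$ private *leaves*. Every broom edge has scale $a\theta/(\ell\,\mathbb E[W_e])$.

For a given leaf, let $Y$ be the length of its path from $o$, and let $y$ be the longest edge length on that path. As $\ell\to\infty$, we have $Y\to a\theta$ and $y\to0$ in probability. Also,

$$\frac\theta a+\frac{a\theta-\theta}{R}=\frac{\theta}{\lambda^*}<1 .$$

So we can fix a constant $\ell$ such that, with probability at least $1-\xi'$,

$$Y>\max\{\theta,a\lambda\}\qquad\text{and}\qquad y+\frac\theta a+\frac{Y-\theta}{R}\le\frac{1+\theta/\lambda^*}{2}.\tag{7}$$

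Now $n=(\omega+1+o(1))HD$, and only $o(HD)$ users are neither followers nor leaves.

*Good sets.* Let $t^*=n^{-4}+\theta/a$. On $\mathcal G$, the rate is at least $a$ from time $n^{-4}$ on. Moreover, a follower of a typical hub is active by time $t^*$ if her edge has length at most $\theta$. With probability $1-o(1)$, there are at least $((1-\xi)F(\theta)-o(1))HD\ge m'$ such followers. The rate is then $R$ from time $t^*$ on.

Consider the path to a leaf that satisfies (7). Each message on it takes time at most $y$. So the message in flight has rate at least $a$ after time $n^{-4}+y$, and rate $R$ after time $t^*+y$. A length of at least $\theta$ is thus covered by time $t^*+y$. The leaf is reached by time $t^*+y+(Y-\theta)/R$, which is less than $1$ for large $\nu$.

Since $\omega\ge8$ and $\xi'\le1/8$, we conclude that

$$\mathbb I_1(S)\ge(1-\xi'-o(1))\,\omega HD\ge n/2 .$$

*Spoiled sets.* Assume $\mathcal G$, and suppose that $m'$ users are active by time $\lambda$. The first $m'$ of them are reached using only messages of rate at most $a$. Each therefore belongs to one of the following groups.

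1. Seeds, and users who are neither followers nor leaves. There are $o(HD)$.
2. Followers of typical hubs whose edge has length at most $\lambda$. With probability $1-o(1)$, there are at most $(F(\lambda)+o(1))HD$.
3. Followers of the other hubs. There are at most $\xi HD$.
4. Leaves of brooms that contain a seed other than $o$. There are at most $B\omega D=o(HD)$.
5. Leaves with $Y\le a\lambda$. By (7) and Markov's inequality, there are at most $\xi HD$, except with probability at most $\xi'\omega/\xi=\beta/8$.

These bounds sum to $(F(\lambda)+\Delta/2+o(1))HD<m'$. Hence $\Pr[A(\lambda)\ge m']\le\beta/8+o(1)$. Since $m'\le HD\le\beta n/8$, we get

$$\mathbb I_\lambda(S)\le(\beta/4+o(1))\,n<\beta\eta n .\qquad∎$$

### Proof of Corollary 1

Part (b) is Theorem 3(b) for the rates $1,\sqrt R,R$. These give equality in (2), and Case 2 of Lemma 6 has $\eta=1/2$.

For (a), choose $\epsilon'>0$ such that

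$$\lambda':=\frac{\lambda}{1+\epsilon'}\ge\frac{R}{2\sqrt R-1}\qquad\text{and}\qquad\frac{1-\epsilon'}{(1+\epsilon')^{\alpha}}\ge1-\epsilon .$$

Round $\rho$ up to powers of $1+\epsilon'$. The result $\rho^+$ has a constant number of rates. Since $\rho\le\rho^+\le(1+\epsilon')\rho$, the ideal spread $\mathbb J^+$ under $\rho^+$ satisfies

$$\mathbb J_T\le\mathbb J^+_T\le\mathbb J_{(1+\epsilon')T}.$$

By Lemma 1, an optimal set $K$ for $\rho$ has $\mathbb J^+_T(K)\ge\eta n$. Run AHEAD with $\rho^+$ and $\epsilon'$. By Lemma 2, with probability at least $1-2^{-n}$ its output $S$ has ratio $O(\log^3n/\eta)$ and satisfies $\mathbb J_{(1+\epsilon')T}(S)\ge(1-\epsilon')\eta n$.

By (2), Lemma 4 applies to $\rho$ with deadline $(1+\epsilon')T$ and factor $\lambda'$. It gives

$$\mathbb I_{\lambda T}(S)\ge(\lambda'/R)^\alpha(1-\epsilon')\eta n\ge(1-\epsilon)(\lambda/R)^\alpha\eta n .\qquad∎$$
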